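# Is Reconstruction Blind to Predictability? The Irreducible Policy Loss of Optimal and Residual Action Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

An action tokenizer fixes the smallest log-loss that a downstream policy can reach: the entropy of the tokens given the observation. Recent work argues that reconstruction training does not reward a low value of this *irreducible policy loss*. We show that, near its optimum, it does. For any distribution of $d$-dimensional mean actions with Gaussian noise $\sigma$, we bound the loss in terms of the noise level and the square root of the excess reconstruction error. For Gaussian mean actions and fixed per-coordinate accuracy $\varepsilon$, a reconstruction-optimal tokenizer has loss of order $t+t^2$, where $t=\sigma\sqrt d/\varepsilon$, and no tokenizer does better. Standard quantizers cannot reach this value with an affine encoder. With $L$ levels of $K$ codes, their loss is at least of order $t\sqrt{d/\log(LK)}$, however they are trained. This follows from an entropic isoperimetric inequality for polyhedra. Finally, an observation-free, entropy-penalized assignment rule closes the gap without changing the decoder.

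## 1 Introduction

Autoregressive robot policies predict discrete tokens, which a decoder turns into action chunks. The tokenizer is usually trained first, on actions alone, to minimize reconstruction error. Chen et al. (2026) compare 22 tokenizers and find that, among sufficiently accurate ones, this error ranks the resulting policies poorly. Among residual quantizers, better reconstruction even correlates with lower success.

Part of their explanation concerns predictability. A policy's log-loss is at least $\mathbb H(C\mid O)$, where $C$ is the token sequence and $O$ the observation, and this quantity does not appear in the reconstruction objective. For one binary linear token, they exhibit a tilt of the boundary that costs order $\sigma^2$ in a reconstruction surrogate but order $\sigma$ in entropy.

These findings leave the cause open. The objective may be wrong, or the quantizers may be unable to optimize it well enough. We therefore ask: **if a tokenizer really minimized reconstruction error, how predictable would its tokens be?**

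We answer this in the noise model of Chen et al., with three contributions.

- We prove that near-optimal reconstruction forces predictability, for arbitrary encoders and arbitrary distributions of mean actions. For Gaussian mean actions at fixed accuracy, the resulting order is the best that any tokenizer can achieve.
- We prove that all five quantizer families in their study, with affine encoders, can be worse by a factor $\sqrt{d/\log(LK)}$ under every training method. The underlying bound for polyhedral cells is sharp once there are at least $d^2$ inequalities per cell.
- We prove that any fixed decoder has an observation-free encoder with nearly the same error and, at bounded bitrate per coordinate, the optimal order of loss.

## 2 Related Work

**Predictability of Action Tokens.** Chen et al. (2026) bound $\mathbb H(C\mid O)$ through token margins and analyze how preconditioning enlarges the margins of a binary token. Dong et al. (2026) study token stability empirically and report that residual quantization degrades it. Neither determines the least loss attainable at a given accuracy.

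**Boundaries of Optimal Quantizers.** The boundaries of an optimal $k$-means partition have probability zero (Graf & Luschgy, 2000, Theorem 4.2), and boundary integrals enter the Hessian of the objective (Pollard, 1982). Levrard (2013) assumes a margin condition to obtain fast statistical rates. The closest result to our first is Levrard (2018, Section 2.2), who shows that exact optimality implies a local margin bound. We extend this principle to the entropy of the whole code at finite noise, where exponentially many cells may compete, and to approximate optima with arbitrary encoders.

**Isoperimetry and Side Information.** Both terms of $t+t^2$ have precedents in constructions designed for stability. The linear term is the scale of the noise-resistant rounding of Kindler et al. (2008). The quadratic term is the scale of the Gaussian common-reconstruction rate (Steinberg, 2009).

Ball, Böröczky and Naor (2025) show that the least isoperimetric quotient of a $d$-polytope with $m$ facets has order $\max\{d/\sqrt{1+\log(m/d)},\sqrt d\}$. Surface area governs only infinitesimal noise, since a thin cell has large area but adds only logarithmically to the entropy. We prove a counterpart for all noise levels up to the reconstruction error, with $\log m$ in place of $1+\log(m/d)$. The constraint-freezing step in our proof is in the spirit of Lovett and Meka (2015).

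**Entropy-Penalized Assignment.** The rule in Section 5 is entropy-constrained quantization (Chou et al., 1989). Kubaty et al. (2026) use a related rule for image tokens. Our contribution is the predictability guarantee. Its proof uses Gumbel perturbations, as in Hazan and Jaakkola (2012) and, in Poisson form, Li and El Gamal (2018).

## 3 Preliminaries

Following assumption (A1) of Chen et al., an action chunk is
$$A=X+\sigma\xi\in\mathbb R^n,\qquad X=g(O),\qquad \xi\sim\mathcal N(0,I_n)\text{ independent of }O,\qquad\sigma>0.$$
The *center* $X$ has finite second moment and lies in a subspace $\mathcal S$ of dimension $d$, possibly all of $\mathbb R^n$. We fix orthonormal coordinates on $\mathcal S$ and write $\bar a$ for the projection of $a$ onto it.

A tokenizer consists of a measurable encoder $\tau:\mathbb R^n\to[N]$ and decoded chunks $c_1,\dots,c_N\in\mathcal S$. The index $C=\tau(A)$ represents the whole token sequence, so $N=K^L\ge2$. Define
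$$\mathcal E_{\rm rec}=\tfrac1d\,\mathbb E\|\bar A-c_C\|_1,\qquad \mathcal E_2=\mathbb E|\bar A-c_C|^2,\qquad \mathcal L_{\rm irr}=\mathbb H(C\mid O),\qquad b=\frac{\log N}{d}.$$
Here $|\cdot|$ is the Euclidean norm, so $\mathcal E_{\rm rec}\le\sqrt{\mathcal E_2/d}$. The *excess error* is $\Gamma=\mathcal E_2-\mathcal E_2^\star$, where $\mathcal E_2^\star$ is the minimum over tokenizers with $N$ sequences. Logarithms are natural, and $\lesssim$ hides absolute constants.

A tokenizer is *$m$-polyhedral* if each cell $\tau^{-1}(j)$ is, up to a null set, an intersection of at most $m$ halfspaces. With an affine encoder, the families VQ, RVQ, NRVQ, FSQ and QinCo are all $L(K-1)$-polyhedral. Indeed, once the preceding tokens are fixed, the quantized vector or residual is affine in $A$ and the candidate codes are constant. The next token therefore imposes at most $K-1$ linear inequalities. This holds for shared, level-specific and prefix-conditioned codebooks, with any decoder.

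## 4 Does Reconstruction Control Predictability?

### 4.1 Optimal Reconstruction Is Sufficient

> **Result 1 (informal; Proposition B.1).** Suppose the second-nearest decoded chunk is at distance at least $r$ from the centers. At bounded bitrate $b$, every tokenizer satisfies
> $$\mathcal L_{\rm irr}\lesssim u+u^2,\qquad u=\frac{\sigma d+\sqrt{d\,\Gamma}}{r}.$$

An unpredictable token means that several decoded chunks fit the same center almost equally well. If we move all decoded chunks at random and choose again, the best of these competitors improves at first order, while the move itself costs only at second order. An unpredictable tokenizer therefore has reconstruction error that can be removed.

The square root of $\Gamma$ is necessary, and it matches the $\sigma^2$-versus-$\sigma$ scaling found by Chen et al. The guarantee is also demanding. When $r^2\approx\mathcal E_2$, it gives constant loss only for relative excess error $O(1/d)$. It is thus compatible with a poor empirical correlation between reconstruction and predictability.

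### 4.2 No Other Objective Does Better

> **Result 2 (informal; Proposition C.1(a) and Corollary E.1).** If the density of the centers is smooth at scale $\varepsilon\ge\sigma$, every tokenizer with error $\varepsilon$ has $\mathcal L_{\rm irr}\gtrsim t+t^2$, where $t=\sigma\sqrt d/\varepsilon$. For Gaussian centers, fixed $\varepsilon$ and $t\ge2^{-d}$, every reconstruction-optimal tokenizer attains this order.

The lower bound includes tokenizers trained with access to the observations or the policy.

### 4.3 Small Codebooks Are an Obstruction

> **Result 3 (informal; Proposition C.1(b) and Corollary E.2).** Under the same smoothness assumption, every $m$-polyhedral tokenizer has
> $$\mathcal L_{\rm irr}\gtrsim t\sqrt{d/\log m}+t^2 .$$
> For Gaussian centers and fixed $\varepsilon$, this order is attained for $d^2\le m\le e^d$.

At $t=1$, the reconstruction optimum has bounded loss. An equally accurate residual quantizer with an affine encoder and polynomial $LK$ has loss $\Omega(\sqrt{d/\log d})$. Preconditioning and token perturbation leave the tokenizer polyhedral, so neither can remove this gap.

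## 5 Predictable Encoders for a Fixed Decoder

Keep the decoder, and choose the encoder to minimize $\mathcal E_{\rm rec}+\lambda\,\mathbb H(C)$. This objective depends only on the distribution of actions.

> **Result 4 (informal; Proposition D.1 and Corollary D.2).** For any distribution of centers, any tokenizer with error at most $\varepsilon$ can be re-encoded to have error at most $(1+\delta)\varepsilon$ and $\mathcal L_{\rm irr}\lesssim u+u^2$, where $u=bt/\delta$.

Hence the gap in Result 3 comes from the level-by-level assignment, and the decoder of a residual quantizer can be kept. The penalty lowers the entropy of code usage, which is the opposite of encouraging uniform usage.

## 6 Conclusions

Reconstruction controls the irreducible policy loss near its optimum, and for Gaussian centers it gives the best possible order. Level-by-level quantizers with small codebooks and affine encoders cannot reach that order at low noise.

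Our constants are large, so the separation is asymptotic and makes no numerical prediction for 56-dimensional chunks. Result 3 does not cover nonlinear encoders, and its logarithm may be improvable when $m=d^{1+o(1)}$. The encoders in Results 2 and 4 search over all sequences. We do not address whether a finite policy can learn these targets, or their effect on rollout success.

# Appendices

## A Additional Preliminaries

For a fixed center $x$, write
$$p_j=\Pr[C=j\mid X=x],\qquad \ell_j=\log(1/p_j),\qquad z_j=\mathbb E[\xi\mid C=j,X=x],\qquad H(x)=\sum_jp_j\ell_j .$$
Cells of measure zero are omitted from sums. Then
$$\mathcal L_{\rm irr}=\mathbb EH(X),\qquad \sum_jp_jz_j=0,\qquad \sum_jp_j|\bar z_j|^2\le d.$$

**Lemma A.1 (Entropy bounds displacement).** We have $|z_j|\le\sqrt{2\ell_j}$. For any 1-Lipschitz functions $f_1,\dots,f_N$,
$$\sum_jp_j\big|\mathbb E[f_j(\xi)\mid C=j,X=x]-\mathbb Ef_j(\xi)\big|\le\min\{\sqrt{2H(x)},\,4H(x)\}.$$
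In particular, $\sum_jp_j|z_j|$ satisfies the same bound.

*Proof.* For 1-Lipschitz $f$, Gaussian concentration gives $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Apply Jensen's inequality conditionally on an event of probability $p$ and optimize $s$. This shows that conditioning moves the mean of $f$ by at most $\sqrt{2\log(1/p)}$.

Linear $f$ gives the claims about $z_j$, and Cauchy–Schwarz gives the bound $\sqrt{2H(x)}$. A term with $p_j\le1/2$ is at most $2p_j\ell_j$. If some $p_j>1/2$, use the complementary event, of probability $q$, to bound that term by $2q\log(1/q)\le2H(x)$. ∎

## B Reconstruction Error and Irreducible Loss

Let $R(x)$ be the second smallest of the distances $|x-c_j|$, counted with multiplicity.

**Proposition B.1 (Near-optimal reconstruction implies predictability).** For every distribution of centers, every tokenizer and every $r>0$,
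$$\mathbb E\big[H(X)\,\mathbf 1\{R(X)\ge r\}\big]\lesssim u+(1+b)u^2,\qquad u=\frac{\sigma d+\sqrt{d\,\Gamma}}r .$$

The omitted centers contribute at most $\Pr[R(X)<r]\log N$ to $\mathcal L_{\rm irr}$. There are none if the decoded chunks are $2r$-separated.

*Proof.* Put $\theta=\min\{240u,1/4\}$ and $\eta=\theta r/d$.

**Step 1: Perturb the decoded chunks.** Let $\zeta_j=\eta\sqrt{U_j}\,\omega_j$, where the $U_j$ are exponential with mean 2, the $\omega_j$ are standard Gaussian on $\mathcal S$, and all are independent. Then $\mathbb E\zeta_j=0$ and $\mathbb E|\zeta_j|^2=2\eta^2d$.

For a unit vector $e\in\mathcal S$, let $Y=\langle\zeta_j,e\rangle/\eta$. The identity
$$\int_0^\infty v^{-1/2}e^{-av/2-y^2/(2v)}\,dv=\sqrt{2\pi/a}\;e^{-\sqrt a|y|}$$
and its derivative at $a=1$ show that $Y$ has density $e^{-|y|}/2$ and that $\mathbb E[U_j\mid Y]=1+|Y|$. Hence
$$\mathbb E\big[|\zeta_j|^2\mid Y\big]=\eta^2\big(Y^2+(d-1)(1+|Y|)\big).\tag{1}$$

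Define
$$D(x)=\mathbb E\big[|\bar A-c_C|^2\mid X=x\big],\qquad D'(x)=\mathbb E\big[\min_j|\bar A-c_j-\zeta_j|^2\mid X=x\big].$$
Every realization of the perturbed chunks has error at least $\mathcal E_2^\star$, and $j=C$ is always available in the minimum. Therefore
$$\mathbb E[D(X)-D'(X)]\le\Gamma,\qquad D(x)-D'(x)\ge-2\eta^2d.\tag{2}$$

**Step 2: Bound the original error from below.** Fix $x$ with $R=R(x)\ge r$, and relabel so that $c_1$ is nearest to $x$. Let $R_j=|x-c_j|$ and $\Delta_j=R_j^2-R_1^2\ge0$. Write $\sum'$ for sums over $j\ne1$. Since $\sum_jp_jz_j=0$,
$$D(x)=\sigma^2d+R_1^2+\sum\nolimits'p_j\big(\Delta_j+2\sigma\langle\bar z_j,c_1-c_j\rangle\big).$$
We have $|c_1-c_j|\le2R+\sqrt{\Delta_j}$ and $2\sigma|\bar z_j|\sqrt{\Delta_j}\le\Delta_j/2+2\sigma^2|\bar z_j|^2$. Thus
$$D(x)\ge\sigma^2d+R_1^2+\sum\nolimits'p_j\big(\Delta_j/2-4\sigma R|\bar z_j|\big)-2\sigma^2d.\tag{3}$$

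**Step 3: Bound the perturbed error from above.** Set $T=R/(4\eta)\ge d/(4\theta)\ge1$. For $j\ne1$, define
$$y_j=\min\{1+\ell_j,T\},\qquad Y_j=\frac{\langle\zeta_j,x-c_j\rangle}{\eta R_j},$$
and put $W=\sum'p_jy_j$. Since
$$\Pr[y_j\le Y_j\le y_j+1]\ge\frac{1-1/e}{2e}\,p_j>\frac{p_j}{10},$$
there is an event $\mathsf E_j=\{y_j\le Y_j\le y_j'\}$ with $y_j'\le y_j+1$ and probability exactly $p_j/10$.

Let $J$ be the first $j\ne1$ for which $\mathsf E_j$ occurs, and let $J=1$ if none does. The events are independent and their probabilities sum to at most $1/10$. Hence
$$0.09\,p_j\le\Pr[J=j]\le0.1\,p_j\qquad(j\ne1).$$
Given $J=j\ne1$, the law of $\zeta_j$ is its law given $\mathsf E_j$. Also, $\zeta_1$ is independent of $J$.

On $\mathsf E_j$ we have $1\le Y_j\le2T$, so $\eta Y_j\le R/2$. Moreover $2\eta d\le R/2$ and $R_j\ge R$. By (1), on this event,
$$R_j^2-\mathbb E\big[|x-c_j-\zeta_j|^2\mid Y_j\big]\ge\eta Y_j\,(2R_j-\eta Y_j-2\eta d)\ge\eta Ry_j .$$
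The pair $(J,\zeta_J)$ is independent of $\xi$. Choosing $j=J$ in the definition of $D'$ gives
$$D'(x)\le\sigma^2d+R_1^2+2\eta^2d+\sum\nolimits'p_j\big(0.1\,\Delta_j-0.09\,\eta Ry_j\big).\tag{4}$$

**Step 4: Compare and average.** If $y_j<T$, Lemma A.1 gives $4\sigma R|\bar z_j|\le6\sigma R\sqrt{y_j}$. If $y_j=T$, then
$$4\sigma R|\bar z_j|\le R^2/100+400\sigma^2|\bar z_j|^2=0.04\,\eta Ry_j+400\sigma^2|\bar z_j|^2 .$$
Since $y_j\ge1$, we also have $\sum'p_j\sqrt{y_j}\le\min\{W,\sqrt W\}$. Subtracting (4) from (3) yields
$$D(x)-D'(x)\ge R\Big[\frac{\eta W}{20}-6\sigma\min\{W,\sqrt W\}\Big]-402(\sigma^2+\eta^2)d.$$

The factor $R$ may be replaced by $r$. This is immediate when the bracket is nonnegative, and otherwise follows from the second inequality in (2). That inequality also covers the centers with $R(x)<r$ if we set $W=0$ there. Average over $X$ and multiply by $d/r^2$:
$$\mathbb E\Big[\frac{\theta W}{20}-6u\min\{W,\sqrt W\}\Big]\le402(u^2+\theta^2)\lesssim u^2.$$
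If $\theta=240u$, the integrand is at least $\theta W/40$. If $\theta=1/4$, it is at least $\theta W/40-1440u^2$. In both cases,
$$\theta\,\mathbb EW\lesssim u^2,\qquad\mathbb EW\lesssim u+u^2.\tag{5}$$

**Step 5: Remove the truncation.** Suppose $R(x)\ge r$. Since $p_1\ell_1\le1-p_1$, we have $H(x)\le\sum'p_j(1+\ell_j)$. The indices with $y_j=T$ have total mass $q\le W/T$, and they contribute at most $q\log(N/q)$ to $\sum'p_j\ell_j$. Using $q(1-T-\log q)\le e^{-T}\le1/T$, we obtain
$$H(x)\le W+q\log N+q(1-T-\log q)\le W+\frac{W\log N+1}{T}\le W+4\theta(bW+1).$$
Now apply (5) and $\theta\le240u$. ∎

**Remark: the square root is necessary.** Take $n=d=1$ and $N=2$. Let $X$ equal $-1,0,1$ with probabilities $w,\alpha,w$, where $w=(1-\alpha)/2$ and $\alpha$ is small. Encode by sign and decode to $\pm(1-\alpha)$, so that $R\ge1-\alpha$. As $\sigma\to0$, we have $\mathcal E_2\to2w\alpha$ and $\mathcal E_2^\star\to w\alpha/(w+\alpha)$. Thus $\Gamma\to w\alpha^2/(w+\alpha)\le\alpha^2$, while $\mathcal L_{\rm irr}\to\alpha\log2$.

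## C Lower Bounds on the Irreducible Loss

**Proposition C.1 (General and polyhedral tokenizers).** Let $d\ge2$ and $\sigma\le\varepsilon$, and put $t=\sigma\sqrt d/\varepsilon$. Suppose $X$ has a $C^1$ density $\rho$ on $\mathcal S$ with
$$\mathbb E|\nabla\log\rho(X)|^2\le d/(20\varepsilon)^2 .$$
Consider any tokenizer with $\mathcal E_{\rm rec}\le\varepsilon$.

(a) It satisfies $\mathcal L_{\rm irr}\gtrsim t+t^2$.

(b) If it is $m$-polyhedral with $m\ge2$, then also $\mathcal L_{\rm irr}\gtrsim t\sqrt{d/\log m}$.

The proof uses two lemmas. For a symmetric convex body $B\subset\mathcal S$, write $s_B(y)=\max_{v\in B}\langle y,v\rangle$.

**Lemma C.2 (Accuracy forces displacement).** Under the hypotheses of Proposition C.1, let $B_1,\dots,B_N\subset\mathcal S$ be symmetric convex bodies. Suppose each has standard Gaussian measure at least $1/4$ and lies in the centered ball of radius $\sqrt{2d}$. Then
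$$\mathbb E\,s_{B_C}(z_C(X))\ge0.04\,\sigma d/\varepsilon.$$

*Proof.* Let $f_j=\rho\,p_j/\Pr[C=j]$ be the density of $X$ given $C=j$. Differentiating the Gaussian kernel gives $\nabla p_j=p_j\bar z_j/\sigma$. Hence $f_j\in W^{1,1}(\mathcal S)$ and
$$\nabla\log f_j=\nabla\log\rho+\bar z_j/\sigma.\tag{6}$$

Gromov's anisotropic Sobolev inequality (see Cordero-Erausquin et al., 2004) states that, for $f\in W^{1,1}$,
$$\int s_B(\nabla f)\ge d\,\mathrm{vol}(B)^{1/d}\,\|f\|_{d/(d-1)}.$$
Here $\mathrm{vol}(B_j)\ge(2\pi)^{d/2}/4$, so $\mathrm{vol}(B_j)^{1/d}\ge\sqrt{\pi/2}$. Jensen's inequality gives $\|f_j\|_{d/(d-1)}\ge e^{-\mathsf h(f_j)/d}$, where $\mathsf h$ is differential entropy.

Since $\mathbb E\|X-c_C\|_1\le d(\varepsilon+\sigma)\le2d\varepsilon$, the maximum-entropy property of the Laplace law gives $\mathsf h(X\mid C)\le d\log(4e\varepsilon)$. Averaging over $j$ with Jensen's inequality,
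$$\mathbb E\,s_{B_C}(\nabla\log f_C(X))\ge\frac{\sqrt{\pi/2}}{4e}\,\frac d\varepsilon>0.115\,\frac d\varepsilon .$$
The first term of (6) contributes at most $\sqrt{2d}\cdot\sqrt d/(20\varepsilon)<0.071\,d/\varepsilon$. Subadditivity of $s_B$ completes the proof. ∎

**Lemma C.3 (Gaussian barycenter of a polyhedron).** Let $Q\subset\mathbb R^n$ be a closed polyhedron with nonempty interior and constraint normals $\nu_1,\dots,\nu_m$. Let $z$ and $\Sigma$ be the mean and covariance of a standard Gaussian conditioned on $Q$, and put $V=-\log\det\Sigma$. Suppose that $v$ satisfies
$$|P_Fv|^2\le\beta^2\dim F$$
for every subspace $F$ spanned by some of the normals, where $P_F$ is the orthogonal projection and $\beta>0$. Then
$$|\langle z,v\rangle|\le4\beta\,(V+|z|^2).$$

*Proof.* Rescale $v$ so that $\beta^2=1/8$. We use two classical facts:

- Conditioning a standard Gaussian on a convex set gives $\Sigma\preceq I$ (Brascamp & Lieb, 1976).
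- A nonnegative log-concave variable has standard deviation at most its mean (Barlow et al., 1963).

**Step 1: Feasible moves have small correlation with $z$.** For $y\in Q$, the Gaussian measure $\gamma(y+s(Q-y))$ is nondecreasing in $s>0$. Differentiating at $s=1$ gives $\int_Q(n-\langle w,w-y\rangle)\,d\gamma(w)\ge0$. Equivalently,
$$\langle z,z-y\rangle\le\operatorname{tr}(I-\Sigma)\le V.\tag{7}$$

**Step 2: Freeze the nearby constraints.** As $z$ is interior, we can write $Q=\{w:\langle a_i,w-z\rangle\le1\text{ for all }i\}$, with each $a_i$ a multiple of $\nu_i$. Each slack $1-\langle a_i,w-z\rangle$ is nonnegative and log-concave with mean 1. Hence $a_i^\top\Sigma a_i\le1$.

Start from $F=\{0\}$. While some $a_i$ is at distance greater than 2 from $F$, add it to the span $F$. Let $M$ be the matrix of the $k$ vectors added. Then $\det(M^\top M)\ge4^k$. Hadamard's inequality, eigenvalue interlacing and $\Sigma\preceq I$ give
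$$1\ge\det(M^\top\Sigma M)\ge\det(M^\top M)\det\Sigma\ge4^ke^{-V}.$$
Therefore $k\le V$.

**Step 3: Freeze the constraints that obstruct $v$.** While some $i$ has $|\langle a_i,v-P_Fv\rangle|>1$, add $a_i$ to $F$. The component of $a_i$ orthogonal to the current $F$ has length at most 2. Each addition thus increases $|P_Fv|^2$ by more than $1/4$. After $l$ additions,
$$l/4\le|P_Fv|^2\le(k+l)/8,$$
so $l\le k$. At termination, $|P_Fv|^2\le V/4$, and both points $z\pm(v-P_Fv)$ lie in $Q$. By (7),
$$|\langle z,v\rangle|\le V+\tfrac12|z|\sqrt V\le\tfrac54(V+|z|^2).$$
Since $5/4<4/\sqrt8$, the claim follows. ∎

*Proof of Proposition C.1.* For (a), let every $B_j$ be the ball of radius $\sqrt{2d}$. Its Gaussian measure is at least $1/2$ by Markov's inequality. Lemmas C.2 and A.1 give
$$t\lesssim\mathbb E|z_C|\le\min\{\sqrt{2\mathcal L_{\rm irr}},\,4\mathcal L_{\rm irr}\}.$$

For (b), put $\beta^2=4\log(8m)$. Let $B_j$ consist of the $v\in\mathcal S$ with $|v|^2\le2d$ that satisfy the hypothesis of Lemma C.3 for the normals of cell $j$.

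If $v$ is standard Gaussian on $\mathcal S$ and $\dim F=k$, then $\mathbb Ee^{|P_Fv|^2/4}\le2^{k/2}$. At most $m^k$ such subspaces are spanned by normals. The hypothesis therefore fails with probability at most $\sum_{k\ge1}(\sqrt2/8)^k<1/4$, and $B_j$ has Gaussian measure at least $1/4$.

Given $X=x$ and $C=j$, the noise is a standard Gaussian conditioned on a translated and rescaled copy of cell $j$, which has the same normals. Let $V_j$ be the corresponding value of $V$. Given $x$, the index $C$ is a function of $\xi$, so the Gaussian maximum-entropy bound gives
$$H(x)=\mathsf h(\xi)-\mathsf h(\xi\mid C,X=x)\ge\tfrac12\sum_jp_jV_j.$$
Also $\sum_jp_j|z_j|^2\le2H(x)$ by Lemma A.1. Lemmas C.2 and C.3 now yield
$$0.04\,\sigma d/\varepsilon\le4\beta\,\mathbb E\big[V_C+|z_C|^2\big]\le16\beta\,\mathcal L_{\rm irr}.\qquad∎$$

## D Entropy-Penalized Assignment

Fix $\Lambda$-Lipschitz losses $f_1,\dots,f_N$, with $\Lambda>0$, and a weight $\lambda>0$. Define
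$$\mathcal J(\tau)=\mathbb Ef_C(A)+\lambda\,\mathbb H(C).$$
Because $\mathbb H(C)=\min_q\mathbb E[-\log q_C]$ over probability vectors $q$,
$$\inf_\tau\mathcal J(\tau)=\min_q\,\mathbb E\min_j\{f_j(A)-\lambda\log q_j\}.\tag{8}$$
The function being minimized is continuous on the simplex. Hence a minimizing encoder exists and has the form $\tau(a)=\arg\min_j\{f_j(a)-\lambda\log q_j\}$.

**Proposition D.1 (A marginal entropy penalty controls conditional entropy).** For every distribution of centers, if $\mathcal J(\tau)\le\inf\mathcal J+\lambda\kappa$, then
$$\mathcal L_{\rm irr}\lesssim u+u^2,\qquad u=\sigma\Lambda/\lambda+\sqrt\kappa .$$

*Proof.* Rescale so that $\lambda=1$. Let $q$ be the law of $C$, and put $\theta=\min\{8u,1/2\}$. Draw independent Gumbel variables $G_j$ with unit scale and mean zero. For $\theta\le1/2$ they satisfy $\log\mathbb Ee^{\theta G_j}\le2\theta^2$. Define
$$q_j'=q_je^{\theta G_j}/Z,\qquad Z=\sum_jq_je^{\theta G_j}.$$
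Jensen's inequality gives $\mathbb E\log Z\le2\theta^2$.

Let $J=\arg\max_j\{\log p_j(X)+G_j\}$. Given $X$, the Gumbel-max identity says that $J$ has law $p(X)$ and that the maximum is again a mean-zero Gumbel variable. Consequently $\mathbb EG_J=\mathcal L_{\rm irr}$, and $J$ has marginal law $q$. Insert $q'$ and $j=J$ into (8) and average:
$$\mathcal J(\tau)-\kappa\le\mathbb Ef_J(A)+\mathbb H(C)-\theta\mathcal L_{\rm irr}+2\theta^2 .$$

Given $X$, the index $J$ is independent of $\xi$, so Lemma A.1 bounds $\mathbb Ef_J(A)-\mathbb Ef_C(A)$. Since $2\theta^2+\kappa\le129u^2$, we obtain
$$\theta\mathcal L_{\rm irr}\le u\min\{\sqrt{2\mathcal L_{\rm irr}},\,4\mathcal L_{\rm irr}\}+129u^2.$$
If $\theta=8u$, the linear bound gives $\mathcal L_{\rm irr}\lesssim u$. If $\theta=1/2$, the square-root bound gives $\mathcal L_{\rm irr}\lesssim u^2$. ∎

**Corollary D.2 (Re-encoding a tokenizer).** Suppose a tokenizer has $\mathcal E_{\rm rec}\le\varepsilon$, and let $\delta>0$. Its decoder has an encoder, determined by the law of $A$ alone, with $\mathcal E_{\rm rec}\le(1+\delta)\varepsilon$ and $\mathcal L_{\rm irr}\lesssim u+u^2$, where $u=b\sigma\sqrt d/(\delta\varepsilon)$.

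*Proof.* Minimize $\mathcal J$ with $f_j(a)=\|\bar a-c_j\|_1/d$ and $\lambda=\delta\varepsilon/\log N$. The original encoder has $\mathcal J\le(1+\delta)\varepsilon$, which bounds the new error. Apply Proposition D.1 with $\Lambda=d^{-1/2}$ and $\kappa=0$. ∎

## E Matching Bounds for Gaussian Centers

In this section $X$ is standard Gaussian on $\mathcal S$, with $d\ge2$, $\sigma\le\varepsilon\le1/20$ and $t=\sigma\sqrt d/\varepsilon$. Then $\mathbb E|\nabla\log\rho(X)|^2=d$, so Proposition C.1 gives both lower bounds below.

**Corollary E.1 (Reconstruction-optimal tokenizers).** Suppose a tokenizer has $\mathcal E_2=\mathcal E_2^\star=d\varepsilon^2$ and $t\ge2^{-d}$. Then
$$t+t^2\lesssim\mathcal L_{\rm irr}\lesssim\log(1/\varepsilon)\,(t+t^2).$$

*Proof.* A scalar Gaussian of bounded variance has a $k$-level quantizer with squared error $O(k^{-2})$ (Graf & Luschgy, 2000, Section 6). Using $\lfloor N^{1/d}\rfloor$ levels per coordinate shows that $\varepsilon\lesssim N^{-1/d}$. Hence $1+b\lesssim\log(1/\varepsilon)$.

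Take $r=\frac14\sqrt{d/e}\,N^{-1/d}\gtrsim\varepsilon\sqrt d$, so that $u\lesssim t$ in Proposition B.1. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\rho\le(2\pi)^{-d/2}$. A union bound therefore gives $\Pr[R(X)<r]\le4^{-d}$. These centers contribute at most $4^{-d}bd\le bt$. ∎

**Corollary E.2 (Polyhedral tokenizers).** Fix $\varepsilon$, let $d$ be sufficiently large in terms of $\varepsilon$, and let $d^2\le m\le e^d$. Over all $m$-polyhedral tokenizers with $\mathcal E_2\le d\varepsilon^2$,
$$\inf\mathcal L_{\rm irr}=\Theta_\varepsilon\Big(t\sqrt{d/\log m}+t^2\Big).$$

*Proof.* Choose a grid of $q\ge2$ points, depending only on $\varepsilon$, that rounds $\mathcal N(0,1+\sigma^2)$ with squared error at most $\varepsilon^2/2$ for all $\sigma\le1$. Put $k=\lfloor\log m/(2\log q)\rfloor$, so that $1\le k\le d$. Split the coordinates into at most $2d/k$ blocks of size at most $k$.

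In each block, use the product grid as the decoder, and minimize $\mathcal J$ with
$$f_j(a)=|c_j|^2-2\langle a,c_j\rangle,\qquad\lambda=\varepsilon^2/(2\log q).$$
These losses differ from squared error by a term independent of $j$. Comparison with ordinary rounding shows that the squared error per coordinate is at most $\varepsilon^2/2+\lambda\log q=\varepsilon^2$.

The losses are affine, so by (8) each block imposes at most $q^k\le\sqrt m$ inequalities. The total is at most $d\sqrt m\le m$. The losses are also $O_\varepsilon(\sqrt k)$-Lipschitz. Proposition D.1 and subadditivity of entropy give
$$\mathcal L_{\rm irr}=O_\varepsilon\Big(\frac dk\big(\sigma\sqrt k+\sigma^2k\big)\Big)=O_\varepsilon\Big(t\sqrt{d/\log m}+t^2\Big).\qquad∎$$
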